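# The limits of level-set averaging: degrees of freedom and calibration of monotone binning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rossellini, Barber, Ren and Soloff bound the degrees of freedom of binary isotonic regression by $O(n^{2/3})$, and its Expected Calibration Error (ECE) by $O_p(n^{-1/6}\sqrt{\log n})$. Their proofs cover every fit that averages the outcomes over interval level sets. We determine how far bounds of this generality can be improved for i.i.d. data. The order $n^{2/3}$ is attained. If the fit is also monotone, the worst-case degrees of freedom drops to $n^{5/9}$, up to logarithms.

For binary outcomes, the worst-case ECE is of order exactly $n^{-1/6}$ without monotonicity, and of order $n^{-2/9}$, up to logarithms, with it. For outcomes in $[0,1]$, the number of fitted values can be $n$. Nevertheless, every monotone fit of this kind has ECE at most $n^{-1/6}$ up to logarithms, and this exponent is again optimal.

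## 1 Introduction

Many calibration methods cut the range of a score into intervals and report the average outcome in each. Histogram binning and isotonic regression both work this way (Zadrozny and Elkan, 2001, 2002). So does the monotone binning used in credit scoring, where the averages must be ordered and the bin sizes are constrained (Navas-Palencia, 2020). All of these fits are calibrated on the sample that produced them. We ask what that implies about a new observation.

Dimitriadis et al. (2023) showed that isotonic regression takes $O(n^{2/3})$ values on binary data. Rossellini et al. (2026) found the sharp constant and deduced a distribution-free ECE bound of order $n^{-1/6}\sqrt{\log n}$. As their Remarks 2 and 4 point out, the arguments use only that each fitted value is the sample mean over its level set, and that the level sets are simple. They expect both bounds to be loose for isotonic regression on i.i.d. data. They also note that counting fitted values cannot handle outcomes in $[0,1]$.

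Our first contribution finds the worst-case degrees of freedom under i.i.d. sampling. Random sampling alone does not lower the exponent $2/3$. Monotonicity alone does not either, by the construction of Rossellini et al. Together they lower it to exactly $5/9$.

Our second contribution finds the worst-case calibration error. Up to logarithmic factors in the second row, it is as follows.

| | $Y\in\{0,1\}$ | $Y\in[0,1]$ |
|---|---|---|
| Interval level sets | $n^{-1/6}$ | $1$ |
| Monotone | $n^{-2/9}$ | $n^{-1/6}$ |

The upper bounds hold for all fits in the class simultaneously, so the bins may be chosen after any inspection of the data. Each lower bound is attained by a simple rule: use as many bins as possible, subject to a minimum bin size. The lower bounds concern these classes of fits, and not the least squares fit in particular.

## 2 Degrees of freedom result

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. from a distribution $P$ on $\mathbb R\times[0,1]$. We call $P$ *binary* if $Y\in\{0,1\}$. A *binning* is a function
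$$f=\sum_{j=1}^k s_j\mathbf 1_{A_j},$$
where the *bins* $A_j$ are intervals partitioning $\mathbb R$, each bin contains an observation, $s_j$ is the sample mean of $Y$ over $A_j$, and the $s_j$ are distinct. Its degrees of freedom is $k(f)=k$. It is *monotone* if $f$ is nondecreasing.

Among binnings with at least $m$ observations in every bin, let $\hat f_m$ have the most bins. Define $\hat f_m^\uparrow$ in the same way among monotone binnings. Ties are broken by any fixed rule, and boundaries are placed midway between observations.

Throughout, $c,C>0$ are universal constants that may change from line to line, $n$ exceeds a universal constant, and $L=\log n$.

**Theorem 1.**

(a) *For every binary $P$, with probability at least $1-1/n$, all monotone binnings satisfy $k(f)\le Cn^{5/9}\log^4n$.*

(b) *For each $n$ there is a binary $P$ such that $k(\hat f^\uparrow_m)\ge cn^{5/9}$ with probability at least $1/2$, where $m=n^{4/9}$.*

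(c) *For each $n$ there is a binary $P$ such that $k(\hat f_m)\ge cn^{2/3}$ with probability at least $1/2$, where $m=n^{1/3}$.*

**Remark 1.** Sort the sample by $X$ and let $S_t=Y_1+\dots+Y_t$. A monotone binning gives a strictly convex polygonal line with vertices on the walk $(t,S_t)$, and its fitted values are the slopes. This suggests the exponent. The walk can meet a tube of width one around a convex curve about $n^{2/3}$ times. Keeping $k$ evenly spread vertices in convex position requires a tube of width about $n/k^2$. Solving $k=n^{2/3}\cdot n/k^2$ gives $k=n^{5/9}$.

### 2.1 Proof of Theorem 1: upper bound

Write $X$ as a nondecreasing function of a uniform variable, and compose $f$ with that function. This preserves the fitted values and the law of $(f(X),Y)$, so we may assume that $X$ is uniform on $[0,n]$.

Next we Poissonize. Let $X_1<X_2<\cdots$ be a rate-one Poisson process on $(0,\infty)$, with counting function $N$. Mark a point at $x\le n$ with an independent draw from the law of $Y$ given $X=x$, and a point beyond $n$ with a fair bit. Conditionally on $N(n)=n$, an event of probability at least $c/\sqrt n$, the first $n$ points form our sorted sample.

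We call a bound *likely* if, for each fixed $b$, its constants can be chosen so that it fails with probability at most $n^{-b}$, uniformly over $P$ and the other parameters. This property survives a union bound over polynomially many instances, and it survives conditioning on $N(n)=n$.

For a function or constant $f$, put
$$p(x)=\mathbb E[Y\mid X=x],\qquad v_f(x)=\mathbb E[(Y-f(x))^2\mid X=x],\qquad R_f(x)=\sum_{X_i\le x}(Y_i-f(X_i)).$$
Our key lemma limits the time, weighted by $v_f$, that the cumulative residual of a monotone function spends near zero. It is proved in Appendix A.

**Lemma 1.** *Let $Y\in[0,1]$. It is likely that, for all nondecreasing $f:[0,n]\to[0,1]$ and all $\rho\ge L$,*
$$\int_0^n v_f(x)\,\mathbf 1\{|R_f(x)|\le\rho\}\,dx\le C\rho\, n^{2/3}L^3.$$

A *chord* is a linear function $\ell$ on $[t_0,t_1]$, with slope $s\in(0,1/2]$, whose graph has endpoints in $\{0,\dots,n\}^2$. Define
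$$E_\ell=\{(t,y)\in\mathbb Z^2:t_0\le t\le t_1,\ 0\le\ell(t)-y<s\},$$
$$\Lambda_\ell=\int_0^\infty p(x)\,\mathbf 1\{t_0\le N(x)<t_1,\ |S_{N(x)}-\ell(N(x))|\le1\}\,dx.$$
The next lemma, proved in Appendix B, says that the walk cannot aim at a sparse subset of $E_\ell$.

**Lemma 2.** *Let $Y$ be binary. Fix a chord $\ell$, an integer $q\ge1$, and a set $T\subseteq E_\ell$ whose second coordinates differ pairwise by at least $q$. It is likely that*
$$\#\{t:(t,S_t)\in T\}\le 4\Lambda_\ell/q+CL^2.$$

*Proof of Theorem 1(a).* Set $q=\lceil n^{1/9}\rceil$. Each chord has at most $n+2$ sets of the form $\{(t,y)\in E_\ell:\ell(t)-y\le\eta\}$. We may therefore assume that $N(n)=n$, that Lemma 1 holds, and that Lemma 2 holds for all such sets satisfying its separation condition.

Take a monotone binning $f$ and its polygonal line. Split the edges with slope in $(0,1/2]$ into consecutive groups of $r=\lceil C_0L^2\rceil$ edges, leaving fewer than $r$ over. Here $C_0$ is a large constant.

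For a given group, let $\ell$ be the chord joining its ends, $s$ the slope of $\ell$, and $D=t_1-t_0$. Let $I$ be the interval spanned by the slopes of its edges, and let $w=|I|$. The intervals $I$ of different groups are disjoint. Also $w\ge n^{-2}$, since the slopes are distinct fractions with denominators at most $n$. Call the group *resonant* if
$$|bs-a|\le wD\quad\text{for some integers }1\le b\le D,\ 0\le a<q.$$

**Resonant groups.** The function
$$F(u)=\sum_{b=1}^n\sum_{a=0}^{q-1}\frac1{|bu-a|+n^{-2}}$$
satisfies $\int_0^1F\le\sum_{b\le n}CqL/b\le CqL^2$. For a resonant group, one of the denominators is at most $3wD$ throughout $I$, so $\int_IF\ge1/(3D)$. Thus $\sum1/D\le CqL^2$ over resonant groups, while $\sum D\le n$. By Cauchy–Schwarz there are at most $CL\sqrt{qn}$ resonant groups.

**Nonresonant groups.** Taking $(a,b)=(0,1)$ shows that $wD<s$. On $[t_0,t_1]$ the polygonal line lies below $\ell$ and within $wD$ of it. Hence all $r+1$ vertices belong to
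$$T=\{(t,y)\in E_\ell:\ell(t)-y\le wD\}.$$
The difference $(b,a)$ of two points of $T$, taken in increasing order, satisfies $|bs-a|\le wD$. Therefore $a\ge q$, and Lemma 2 applies. For large $C_0$ it gives $\Lambda_\ell\ge qr/8$.

Consider an $x$ at which the indicator in $\Lambda_\ell$ equals one. Then $x<X_{t_1}\le n$, so $f(x)\le1/2$ and $v_f(x)\ge p(x)/4$. Also $|R_f(x)|\le2$, because $R_f(x)$ is the height of the walk above the polygonal line at $t=N(x)$. Different groups use disjoint sets of $x$. Lemma 1 with $\rho=L$ therefore bounds the number of nonresonant groups by $Cn^{2/3}L^4/(qr)$.

In total, the number of edges with slope in $(0,1/2]$ is at most
$$r+CrL\sqrt{qn}+Cn^{2/3}L^4/q\le Cn^{5/9}L^4.$$
At most one edge has slope zero. The slopes above $1/2$ are covered by applying the same bound to the sample $(n-X_i,1-Y_i)$. ∎

### 2.2 Proof of Theorem 1: lower bounds

We return to $n$ i.i.d. observations, with $X$ uniform on $[0,n]$. The constructions include a small perturbation that will be needed in Section 3.

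Given $m$, define *cells* $\Gamma_j=[(j-1)m/4,jm/4)$ for $1\le j\le4n/m$. Draw independent uniform signs $\omega_j$. Let $\omega(x)=\omega_j$ on $\Gamma_j$, and $\omega(x)=0$ outside the cells. For $\epsilon\in[0,1]$, generate a bit $B$ with
$$\mathbb P(B=1\mid X=x,\omega)=\beta(x)+\epsilon m^{-1/2}\omega(x)\beta(x)(1-\beta(x)).\tag{1}$$
Put
$$h=n^{1/3},\qquad \mu(x)=\frac14+\frac{x}{2n},\qquad z(x)=\frac{(-1)^{\lfloor x/h\rfloor}}8.$$
We use three models.

- **Model I:** $m=n^{4/9}$, $\beta=\mu+z$, and $Y=B$.
- **Model II:** $m=n^{1/3}$, $\beta=\frac12+2z$, and $Y=(B+X/n)/2$.
- **Model III:** $m=n^{1/3}$ and $Y=B$, with $\beta=0,1,\frac12$ on the three thirds of each cell and $\beta=\frac12$ outside the cells.

**Proposition 1.** *There is a universal $c_1>0$, not depending on $\epsilon$, with the following property. In each model, with probability at least $0.9$ over the signs and the sample, some binning has at least $c_1n/m$ bins, each with at least $m$ observations. In Models I and II it can be taken monotone.*

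Parts (b) and (c) of Theorem 1 follow by fixing the signs. The proof uses a version of the theorem of Valtr (1992) on convex subsets of dense point sets, which improved a bound of Alon et al. (1989). We prove this version in Appendix B.

**Lemma 3.** *Suppose that every point of an axis-parallel square of side $\kappa\ge C$ is within sup-distance $1$ of a set $Q\subset\mathbb R^2$. Then $Q$ contains at least $c\kappa^{2/3}$ points forming a convex chain, with slopes in $[-1,1]$ and horizontal gaps at least $\kappa^{1/3}$.*

*Proof of Proposition 1.* By Chernoff's inequality and a union bound, with probability tending to one,
$$\text{every interval in }[0,n]\text{ of length }\lambda\ge n^{1/4}\text{ holds }(1+o(1))\lambda\text{ observations},\tag{2}$$
uniformly in the interval. We work on this event and index the sample in increasing order of $X$.

**Models I and II.** Define
$$W(x)=\sum_{X_i\le x}(Y_i-\mu(X_i)),\qquad \Xi(x)=W(x)-\int_0^xz.$$
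For every $a\in[0,n]$ and $\lambda>0$, with $x$ restricted to $[0,n]$,
$$\mathbb E\sup_{|x-a|\le\lambda}(\Xi(x)-\Xi(a))^2\le C\lambda.\tag{3}$$
To see this, split $\Xi$ into $W-\mathbb E[W\mid\omega]$ and the integrated perturbation. Symmetrization and Doob's inequality bound the first part. The second part is monotone on each cell, and a portion of a cell of length $u$ contributes an independent centered term of variance at most $u^2/m\le u$. So Doob's inequality bounds it as well.

Fix constants $K\ge10$ and $\alpha\le1/4$. For each multiple $a$ of $Kh^2$ in $[Kh^2,n-Kh^2]$, call the window $J=[a,a+\alpha h^2]$ *good* if
$$|\Xi(x)-\Xi(a)|\le\begin{cases}h/32,&x\in J,\\ (x-a)^2/(100n),&x\in[0,n],\ |x-a|\ge Kh^2.\end{cases}$$
Apply (3) and Markov's inequality on $J$ and on dyadic ranges of $|x-a|$. Since $h^3=n$, a window fails to be good with probability at most $C\alpha+CK^{-3}$. Choose $\alpha$ and $K$ to make this at most $0.01$. With probability at least $0.98$, at least half the windows, hence at least $ch$ of them, are good.

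We first place cuts inside a good window $J$. The mean of a block of indices $(t,t']$ is
$$\frac1{t'-t}\sum_{t<i\le t'}\mu(X_i)+\frac{W(X_{t'})-W(X_t)}{t'-t}.\tag{4}$$
The first term strictly increases from each block to the next. It therefore suffices to choose cuts at which the points $(t,W(X_t))$ form a weakly convex chain.

At multiples of $h$, the function $\int_0^xz$ alternates between $0$ and $h/8$. Thus $W-\Xi(a)$ crosses all of $[h/32,3h/32]$ on each interval $(jh,(j+1)h]\subset J$, in steps of size at most one.

In Model II the steps are exactly $\pm1/4$. So $W$ visits one fixed level of $\frac14\mathbb Z$ in every such interval. Cut at one such visit in every third interval. This gives at least $ch$ collinear points, with at least $m$ observations between successive cuts.

In Model I, by (2), any $\lfloor3h\rfloor$ consecutive observations in $J$ include a whole crossing. Hence the points $(t/(3h),W(X_t))$ with $X_t\in J$ satisfy the hypothesis of Lemma 3 with $\kappa=\alpha h/4$. We obtain at least $cn^{2/9}$ cuts, at least $3h\kappa^{1/3}\ge cn^{4/9}$ indices apart. Keeping a fixed fraction of them makes the gaps at least $m$.

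In both models the second term of (4) is at most $1/(3h)$ in absolute value. So all block means inside $J$ are within $1/h$ of $\mu(a)$.

Now consider the block joining consecutive good windows, which start at $a$ and $a'=a+\lambda$. It holds at least $0.8\lambda$ observations, and the increment of $W$ across it has absolute value at most
$$\frac h8+\frac h{32}+\frac{(\lambda+h^2)^2}{100n}\le\frac{\lambda^2}{50n}.$$
By (2), the first term of (4) is within $(\frac1{20}+o(1))\lambda/n$ of $(\mu(a)+\mu(a'))/2$. The block mean therefore lies in
$$\Big[\mu(a)+\frac\lambda{8n},\ \mu(a')-\frac\lambda{8n}\Big].$$
The same estimate holds for the first and last blocks, with $a=0$ and $a'=n$ respectively. Since $\lambda/(8n)\ge K/(8h)>1/h$, the means increase strictly along the whole partition. There are at least $cn^{5/9}$ blocks in Model I and $cn^{2/3}$ in Model II.

**Model III.** Let $M$ be a large integer constant, $k=\lfloor4n/(Mm)\rfloor$ and $\nu=\lfloor m/20\rfloor$. Fix the sample. For $1\le j<k$, independently place a cut in $\Gamma_{jM}$, uniformly among $\nu$ consecutive positions. Use the run of zeros in that cell when $j$ is even, and the run of ones when $j$ is odd. Every block has at least $m$ observations and contains both labels.

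The numbers of zeros and ones in an interior block are jointly uniform on a $\nu\times\nu$ box. Hence its mean equals a given reduced fraction with denominator $b$ with probability at most $(2\nu/b+1)/\nu^2$. Put $\theta=1/200$ and consider three kinds of bad event.

1. An interior block has a mean with reduced denominator at most $\theta\nu$. Summing over fractions bounds the probability by $3\theta$.
2. Two adjacent blocks, or the first and last blocks, have equal means. Some cut moves one mean strictly monotonically and leaves the other fixed, so the probability is at most $1/\nu$.
3. Any other pair of blocks has a common mean with reduced denominator above $\theta\nu$. The two blocks are independent and one is interior, so the probability is at most $3/(\theta\nu^2)$.

Each event depends on at most four cuts, and each cut touches two blocks. So the events sharing a cut with a given event have total probability at most
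$$8\Big(3\theta+\frac2\nu+\frac{3k}{\theta\nu^2}\Big).$$
Since $k/\nu^2\le C/M$, this is at most $1/4$ for large $M$. By the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1, with weights twice the probabilities), some choice of cuts avoids every bad event. Its $k$ means are distinct. ∎

Related extremal problems have been studied for convex chains in a lattice (Jarník, 1926), convex chains among independent points (Ambrus and Bárány, 2009; Bates and Sen, 2026), and increasing subsequences of a random walk (Angel et al., 2017). Here the chain is convex and must lie on a walk with arbitrary drift.

## 3 Consequences for calibration

The ECE of a binning $f=\sum_js_j\mathbf 1_{A_j}$ is
$$\Delta(f)=\mathbb E\big|\mathbb E[Y\mid f(X)]-f(X)\big|=\sum_j\big|\mathbb E[(Y-s_j)\mathbf 1\{X\in A_j\}]\big|,$$
where $f$ is held fixed and $(X,Y)\sim P$ is a new observation.

**Theorem 2.** *In each row below, for every $P$ of the stated type, with probability at least $1-2/n$ all binnings of the stated type satisfy the upper bound. For each $n$, some $P$ of the stated type satisfies the lower bound with probability at least $1/2$.*

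| | Outcomes | Binnings | Upper bound on $\Delta(f)$ | Lower bound |
|---|---|---|---|---|
| (a) | $\{0,1\}$ | all | $Cn^{-1/6}$ | $\Delta(\hat f_m)\ge cn^{-1/6}$, $m=n^{1/3}$ |
| (b) | $\{0,1\}$ | monotone | $Cn^{-2/9}\log^2n$ | $\Delta(\hat f^\uparrow_m)\ge cn^{-2/9}$, $m=n^{4/9}$ |
| (c) | $[0,1]$ | monotone | $Cn^{-1/6}\log^{5/2}n$ | $\Delta(\hat f^\uparrow_m)\ge cn^{-1/6}$, $m=n^{1/3}$ |
| (d) | $[0,1]$ | all | $1$ | $\Delta(\hat f_1)\ge1/5$ |

*Proof.* **Upper bounds (a) and (b).** Let $P_n$ be the empirical distribution. As in Rossellini et al. (2026), the fact that $s_j$ is a sample mean gives
$$\Delta(f)\le\sum_j|(P_n-P)(A_j\times\{1\})|+\sum_j|(P_n-P)(A_j\times\{0,1\})|.$$
Suppose there are at most $k$ bins. Grouping terms by sign bounds each sum by twice a supremum over unions of $k$ intervals, a class of VC dimension $2k$. For a class of VC dimension $d$, we have $\sup|P_n-P|\le C\sqrt{(d+\log(1/\delta))/n}$ with probability at least $1-\delta$ (Devroye and Lugosi, 2001, Chapters 2–4). So, for fixed $k$, with probability at least $1-1/n$,
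$$\sum_j\big|\mathbb E[(Y-s_j)\mathbf 1\{X\in A_j\}]\big|\le C\sqrt{(k+L)/n}\tag{5}$$
for all partitions into at most $k$ intervals with sample means $s_j$. For (a), use the deterministic bound $k(f)\le Cn^{2/3}$ (Rossellini et al., 2026, Theorem 1 and Remark 2). For (b), use Theorem 1(a).

**Upper bound (c).** We use the Poisson model of Section 2.1. It is likely that, for all intervals $A\subseteq[0,2n]$ and all $s\in[0,1]$,
$$\big|N(A)-|A|\big|\le C\big(\sqrt{|A|L}+L\big),\qquad
\Big|\sum_{X_i\in A}(Y_i-s)-\int_A(p-s)\Big|\le C\Big(\sqrt{L\textstyle\int_Av_s}+L\Big).\tag{6}$$
For integer endpoints and $s\in n^{-1}\mathbb Z$, this is Bernstein's inequality with a union bound. Rounding the endpoints and $s$ then costs $O(L)$, by the first inequality.

Assume (6), Lemma 1 and $N(n)=n$. For a bin $A\subseteq[0,n]$ with value $s$, put
$$e_A=\Big|\int_A(p-s)\Big|,\qquad V_A=\int_Av_s,\qquad u_A=\sqrt{V_A|A|}.$$
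Then $n\Delta(f)=\sum_Ae_A$. We have $V_A\le u_A$ because $v_s\le1$, and $\int_A|p-s|\le u_A$ by Cauchy–Schwarz.

The residuals in each bin sum to zero. So (6), applied to initial segments of $A$, gives $|R_f|\le C(u_A+L)$ on $A$. Apply Lemma 1 to each of the $O(L)$ dyadic ranges of $u_A+L$ to obtain
$$\sum_A\frac{V_A}{u_A+L}\le Cn^{2/3}L^4.\tag{7}$$

If $u_A\le L$, we use $e_A^2\le u_A^2$. If $u_A>L$, then (6) gives $e_A^2\le C(V_AL+L^2)\le CLu_A$. In either case,
$$e_A^2\le CL\,\frac{u_A^2}{u_A+L}=CL\,|A|\,\frac{V_A}{u_A+L}.$$
Cauchy–Schwarz and (7) now give $\sum_Ae_A\le C\sqrt{Ln\cdot n^{2/3}L^4}=Cn^{5/6}L^{5/2}$.

**Lower bounds (a)–(c).** Use Models III, I and II respectively. As in the method of Assouad (1983), we show that the sample leaves most of the signs uncertain.

The bits $B_i$ can be read from the sample. By (1), the signs are independent given the sample, and $\omega_j$ has log-odds
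$$O_j=\sum_{X_i\in\Gamma_j}\log\frac{1+\theta_i}{1-\theta_i},\qquad \theta_i=\epsilon m^{-1/2}(B_i-\beta(X_i)).$$
Given $\omega$ and the covariates, the summands are independent, with size $O(\epsilon/\sqrt m)$ and mean $O(\epsilon^2/m)$. Their number is binomial with mean $m/4$. Hence $\mathbb EO_j^2\le C\epsilon^2$. By Markov's inequality, we can fix a constant $\epsilon>0$ such that, with probability at least $0.9$, at most $c_1n/(2m)$ cells have $|O_j|>1$.

Suppose also that (2) and the conclusion of Proposition 1 hold. The estimator then has at least $c_1n/m$ bins. Each has length at least $m/2$ within $[0,n]$, so it contains a whole cell. Thus at least $c_1n/(2m)$ bins contain a cell with $|O_j|\le1$. Select one such cell in each of these bins, and condition on the sample and all unselected signs.

The selected signs are independent, and each takes either value with probability greater than $1/4$. In all three models, $\int_{\Gamma_j}\beta(1-\beta)\ge m/50$. So flipping a selected sign changes $\mathbb E[(Y-s)\mathbf 1\{X\in A\}]$ by at least $\epsilon\sqrt m/(50n)$ for its own bin $A$, and leaves the other bins unchanged.

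These bins therefore contribute at least $\epsilon\sqrt m/(100n)$ each to $\Delta$, independently and with probability greater than $1/4$. With conditional probability tending to one, at least a fifth of them do so, and then $\Delta\ge c/\sqrt m$. The overall probability is at least $0.8-o(1)$. Some fixed choice of signs thus gives the required $P$.

**Lower bound (d).** Let $X$ and $Y$ be independent and uniform on $[0,1]$. Then $\hat f_1$ has one bin per observation, and its bins are independent of the outcomes. Since $\max_i\mathbb P(X\in A_i)\to0$ in probability, we get $\Delta(\hat f_1)=\sum_i\mathbb P(X\in A_i)\,|Y_i-\frac12|\to\frac14$ in probability. ∎

**Remark 2.** The lower bound (b) needs a nonmonotone regression function. Suppose that $P$ is binary, $p$ is nondecreasing, and $f$ is a monotone binning. With $M=\lceil n^{1/3}\rceil$, merge each maximal run of bins on which $(\lfloor Mp\rfloor,\lfloor Mf\rfloor)$ is constant. This leaves $O(M)$ intervals. On each merged run, $p$ and $f$ vary by at most $1/M$, so merging lowers the left side of (5) by at most $3/M$. Hence, with probability at least $1-1/n$, all monotone binnings satisfy $\Delta(f)\le Cn^{-1/3}$.

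### 3.1 Comparison with previous calibration results

The closest result is Theorem 2 of Rossellini et al. (2026), whose proof applies to every binning of binary data. Row (a) removes its logarithm and shows that no further improvement is possible in that generality. Rows (b) and (c) apply in particular to isotonic regression. They improve its exponent for binary outcomes, and extend the exponent $1/6$ to bounded outcomes.

Van der Laan et al. (2023) obtain the rate $n^{-1/3}$ for isotonic calibration under a bounded-variation condition. Gupta and Ramdas (2021) give distribution-free guarantees for uniform-mass histogram binning, whose boundaries do not depend on the outcomes. Our upper bounds need no regularity of $P$ and allow any dependence on the outcomes. Allen et al. (2025) and Gavrilopoulos and Ziegel (2026) also start from an arbitrary in-sample calibrated procedure. They construct sets that contain a calibrated prediction, whereas we bound the ECE of the fitted function itself.

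## 4 Discussion

Rossellini et al. (2026) suggest that isotonic regression on i.i.d. binary data has $O(n^{1/3})$ degrees of freedom, and a faster calibration rate than they prove. Our lower bounds do not contradict this. They show that any proof of a better exponent than $5/9$ or $2/9$ must use a property of isotonic regression beyond monotonicity and level-set averaging. For bounded outcomes, the same is true of any improvement on the exponent $1/6$.

Two questions remain. We have not determined the correct logarithmic factors for monotone binnings. Also, the distributions in Proposition 1 depend on $n$, and we have not determined the worst-case rates for a single fixed distribution.

## References

- Allen, S., Gavrilopoulos, G., Henzi, A., Kleger, G.-R., and Ziegel, J. (2025). In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841.
- Alon, N., Katchalski, M., and Pulleyblank, W. R. (1989). The maximum size of a convex polygon in a restricted set of points in the plane. *Discrete Comput. Geom.*, 4:245–251.
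- Alon, N. and Spencer, J. (2016). *The Probabilistic Method*, 4th edition. Wiley.
- Ambrus, G. and Bárány, I. (2009). Longest convex chains. arXiv:0906.5452.
- Angel, O., Balka, R., and Peres, Y. (2017). Increasing subsequences of random walks. *Math. Proc. Cambridge Philos. Soc.* arXiv:1407.2860.
- Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296:1021–1024.
- Bass, R. F. and Burdzy, K. (2001, 2023). The supremum of Brownian local times on Hölder curves, I and II. arXiv:math/0002012 and arXiv:2307.13001.
- Bates, E. and Sen, A. (2026). Longest convex chains with i.i.d. points. arXiv:2608.09105.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Dimitriadis, T., Dümbgen, L., Henzi, A., Puke, M., and Ziegel, J. (2023). Honest calibration assessment for binary outcome predictions. *Biometrika*, 110:663–680.
- Gavrilopoulos, G. and Ziegel, J. (2026). Uncertainty quantification for expectation-calibrated predictions. arXiv:2608.26703.
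- Gupta, C. and Ramdas, A. (2021). Distribution-free calibration guarantees for histogram binning without sample splitting. *ICML*.
- Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Math. Z.*, 24:500–518.
- Navas-Palencia, G. (2020). Optimal binning: mathematical programming formulation. arXiv:2001.08025.
- Rossellini, R., Barber, R. F., Ren, Z., and Soloff, J. A. (2026). An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301.
- Valtr, P. (1992). Convex independent sets and 7-holes in restricted planar point sets. *Discrete Comput. Geom.*, 7:135–152.
- van der Laan, L., Ulloa-Pérez, E., Carone, M., and Luedtke, A. (2023). Causal isotonic calibration for heterogeneous treatment effects. *ICML*.
- Zadrozny, B. and Elkan, C. (2001). Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*.
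- Zadrozny, B. and Elkan, C. (2002). Transforming classifier scores into accurate multiclass probability estimates. *KDD*.

## A Proof of key lemma

We compare the times spent near two nearby curves, and then chain over scales. Bass and Burdzy (2001, 2023) use this strategy for Brownian local times on Hölder curves. The comparison rests on an exponential martingale inequality.

**Lemma 4.** *Let $a_j,b_j\in[0,\sigma]$, $1\le j\le J$, be adapted to a filtration $(\mathcal G_j)$. Suppose that $\Phi_i=\mathbb E[\sum_{j>i}(a_j-b_j)\mid\mathcal G_i]$ satisfies $|\Phi_i|\le\sigma$ for all $i\ge0$. For $\tau\in(0,1]$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$\sum_ja_j\le(1+\tau)\sum_jb_j+10\sigma x/\tau.$$

*Proof.* Rescale so that $\sigma=1$, and let $\theta=\tau/8$. Since $\Phi_{i-1}=\mathbb E[\Phi_i+a_i-b_i\mid\mathcal G_{i-1}]$, the process
$$M_i=(1+\theta\Phi_i)\prod_{j\le i}\frac{1+\theta(\Phi_j+a_j-b_j)}{1+\theta\Phi_j}$$
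is a positive martingale, and $M_0\le2$. The mean value theorem and $\Phi_J=0$ give
$$\log M_J\ge\frac{\theta}{1+2\theta}\sum_ja_j-\frac{\theta}{1-2\theta}\sum_jb_j.$$
By Markov's inequality, $\log M_J\le x$ with probability at least $1-2e^{-x}$. Rearranging proves the claim. ∎

*Proof of Lemma 1.* We may assume $\rho\le n$, since $v_f\le1$. Let $H$ be the power of two in $[n^{1/3},2n^{1/3})$. Cover $(0,n]$ by consecutive windows of length $H^2$.

**Step 1: fixed curves.** Fix $s\in\{0,1/H,\dots,1\}$ and an integer $3\le b\le n^2$. For integers $i<j$, write
$$\bar v_j=\int_{j-1}^jv_s,\qquad V_{ij}=\bar v_{i+1}+\dots+\bar v_j.$$
The Fejér kernel $\psi(x)=\int_{-1}^1(1-|\theta|)e^{\mathrm i\theta x}d\theta$ takes values in $[0,1]$ and exceeds $1/2$ on $[-1,1]$. For an interval $J$ and a function $\gamma$, define
$$\Psi(J,\gamma)=\sum_{j\in J\cap\mathbb Z}\bar v_j\,\psi\Big(\frac{R_s(j)-\gamma(j)}b\Big).$$

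The process $R_s$ has independent compound Poisson increments, with jumps of size at most one. Since $1-\cos u\ge u^2/3$ on $[-1,1]$,
$$\big|\mathbb Ee^{\mathrm i\theta(R_s(j)-R_s(i))}\big|\le e^{-\theta^2V_{ij}/3}\qquad(|\theta|\le1).$$
Let $G_{ij}(x)=\mathbb E\,\psi((R_s(j)-R_s(i)+x)/b)$. The integral formula for $\psi$ yields
$$G_{ij}(x)\le\frac{Cb}{\sqrt{1+V_{ij}}},\qquad |G'_{ij}(x)|\le\frac{Cb}{1+V_{ij}}.$$

Let $J$ lie in a window and let $\gamma,\tilde\gamma$ be deterministic. Multiply these bounds by $\bar v_j$, sum over $j$, and compare with integrals. Given the process up to any integer time $i$, the expected remaining part of $\Psi(J,\gamma)$ is at most $CbH$. If $|\gamma-\tilde\gamma|\le\delta$ on $J$, the expected remaining part of $\Psi(J,\tilde\gamma)-\Psi(J,\gamma)$ is at most $Cb\delta L$ in absolute value. By Lemma 4, with $\tau=1$ and $\tau=1/L$ respectively, it is likely that
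$$\Psi(J,\gamma)\le CbHL,\qquad \Psi(J,\tilde\gamma)\le(1+1/L)\Psi(J,\gamma)+Cb(1+\delta)L^3.\tag{8}$$

Take a union bound over all $s$ and $b$, all dyadic subintervals $J$ of windows with $|J|\ge2H$, and all pairs $\gamma,\tilde\gamma$ of the following form. The function $\gamma$ is linear on $J$, the function $\tilde\gamma$ is linear on each half of $J$, and their values at the nodes are integers in $[-n^3,n^3]$. There are polynomially many choices. We may thus assume (8) for all of them, with $\delta=\sup_J|\gamma-\tilde\gamma|$. We also assume (6), whose proof used only Bernstein's inequality.

**Step 2: convex curves.** Let $J_0$ be a window. Let $\gamma$ be any convex function on its closure, with $|\gamma|\le n^2$ and slopes in $[0,1/H]$. For a dyadic $J\subseteq J_0$ of length at least $H$, let $\gamma_J$ be the linear function agreeing with $\lfloor\gamma\rfloor$ at the endpoints of $J$. If $w_J$ is the increase in the slope of $\gamma$ inside $J$, then
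$$|\gamma-\gamma_J|\le1+|J|w_J\quad\text{on }J.$$

Hence passing from $J$ to its two halves uses (8) with $\delta\le2+2|J|w_J$. The $w_J$ at any one level sum to at most $1/H$, and there are fewer than $H$ splits in all. So the sum of $1+\delta$ over all splits is $O(H)$. There are at most $L$ levels, and iterating (8) gives
$$\sum_{|J|=H}\Psi(J,\gamma_J)\le e\big(\Psi(J_0,\gamma_{J_0})+CbHL^3\big)\le CbHL^3.$$
At the last level $|\gamma-\gamma_J|\le2$. Therefore
$$\sum_{j\in J_0\cap\mathbb Z}\bar v_j\,\mathbf 1\{|R_s(j)-\gamma(j)|\le b-2\}\le CbHL^3.\tag{9}$$

**Step 3: monotone functions.** Extend $f$ by the constant $f(n)$ beyond $n$. Split $(0,n]$ according to the window and the value of $\lfloor Hf\rfloor$. Since $f$ is monotone, this produces at most $3H$ intervals. Consider one of them, $I\subseteq J_0$, on which $s\le f<s+1/H$. Choose $x_0\in I$, and on $J_0$ define
$$g=\min\{(f-s)_+,1/H\},\qquad \gamma(x)=R_s(x_0)-R_f(x_0)+\int_{x_0}^xg.$$
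This $\gamma$ satisfies the conditions of Step 2. For $x\in I$,
$$R_s(x)-\gamma(x)=R_f(x)+\int_{x_0}^xg(u)\,(dN(u)-du).$$
The superlevel sets of $g$ are intervals, and $0\le g\le1/H$. So (6) bounds the last integral by $C(\sqrt{H^2L}+L)/H\le CL$. Replacing $x$ by $j=\lceil x\rceil$ changes the left side by at most $CL$.

Thus $x\in I$ and $|R_f(x)|\le\rho$ imply $|R_s(j)-\gamma(j)|\le C\rho$. Apply (9) with $b=\lceil C\rho\rceil+2$, and use $v_f\le2v_s+2/H^2$ on $I$. This gives
$$\int_Iv_f\,\mathbf 1\{|R_f|\le\rho\}\le C\rho HL^3+2|I|/H^2.$$
Summing over the at most $3H$ intervals completes the proof. ∎

## B Other supporting lemmas

In the binary Poisson model, let $Z_t=(t-S_t,S_t)$ count the zeros and ones among the first $t$ points. Condition on those points, and let $g(a,b)$ be the probability that $(Z_u)_{u\ge t}$ visits $Z_t+(a,b)$.

**Lemma 5.** *Along any coordinatewise nondecreasing sequence of integer points in $(-\infty,n]^2$, the total variation of $g$ is at most $CL$.*

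*Proof.* Write $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$, so that $\pi_j'=\pi_{j-1}-\pi_j$ with $\pi_{-1}=0$. We have
$$|\pi_j'(\lambda)|\le C/(1+\lambda+j).\tag{10}$$
Indeed, Fourier inversion gives the bound $\int_{-\pi}^{\pi}|\theta|e^{-\lambda(1-\cos\theta)}d\theta\le C/(1+\lambda)$. For $j>2\lambda+2$, both Poisson probabilities are exponentially small in $j$.

The zeros and ones arriving after $X_t$ form independent Poisson processes. Let $\lambda_0(u)$ and $\lambda_1(u)$ be their means after elapsed time $u$. Both tend to infinity, and their sum is $u$. Every holding time has conditional mean one, so for $a,b\ge0$,
$$g(a,b)=\int\pi_a(\lambda_0)\pi_b(\lambda_1)\,(d\lambda_0+d\lambda_1).$$
Take a difference in $a$ and integrate the $d\lambda_0$ term by parts. The boundary terms vanish, leaving
$$g(a+1,b)-g(a,b)=\int\big[\pi_{a+1}(\lambda_0)\pi_b'(\lambda_1)-\pi_{a+1}'(\lambda_0)\pi_b(\lambda_1)\big]\,d\lambda_1.$$
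Since $\sum_a\pi_{a+1}\le1$ and $\int_0^\infty\pi_b=1$,
$$\sum_{a=0}^n\max_{0\le b\le n}|g(a+1,b)-g(a,b)|\le\int_0^\infty\max_{b\le n}|\pi_b'(\lambda)|\,d\lambda+\sum_{a=0}^n\sup_\lambda|\pi_{a+1}'(\lambda)|\le CL.$$
Here we used (10), together with $\max_{b\le n}|\pi_b'(\lambda)|\le\pi_n(\lambda)$ for $\lambda\ge n$.

The function $g$ vanishes outside the positive quadrant, so negative $a$ adds at most one to this sum. The same bound holds with the coordinates exchanged. Finally, join the given sequence by a monotone lattice path. It has at most one step between any two adjacent columns, and at most one between any two adjacent rows, so the two bounds control its total variation. ∎

*Proof of Lemma 2.* The set $E_\ell$ has exactly one point at each integer height $y\in[\ell(t_0),\ell(t_1)]$. Write this point as $e_y$ in the coordinates $(t-y,y)$. Since $s\le1/2$, the sequence $(e_y)$ is coordinatewise nondecreasing.

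Let $T'$ be the set of heights of $T$, with the largest removed. For $1\le t\le n$, define
$$a_t=\sum_{y\in T'}\mathbf 1\{Z_t=e_y\},\qquad b_t=\frac1q\sum_{y\in T'}\sum_{i=0}^{q-1}\mathbf 1\{Z_t=e_{y+i}\}.$$
The ranges $[y,y+q)$, $y\in T'$, are disjoint. Given the first $t$ points, the quantity $\Phi_t$ of Lemma 4 therefore satisfies
$$|\Phi_t|\le1+\sum_y|g(e_{y+1}-Z_t)-g(e_y-Z_t)|\le CL,$$
by Lemma 5. The term $1$ accounts for the current position. Lemma 4 with $\tau=1$ shows that it is likely that
$$\#\{\text{visits to }T\}\le\frac2q\,\#\{\text{visits to }E_\ell\}+CL^2.\tag{11}$$

Let $U$ count the indices $t\in[t_0,t_1)$ with $|S_t-\ell(t)|\le1$ and $Y_{t+1}=1$. At a visit to $E_\ell$ we have $S_t-\ell(t)\in(-s,0]$. If the next label is one, $U$ counts this index. Otherwise the difference falls to $-s$ or below, and it can exceed $-s$ again only through a step counted by $U$. So there are at most $U+1$ visits to $E_\ell$.

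Viewed as processes in $x$, $U$ has compensator $\Lambda_\ell$, and $\exp(U-(e-1)\Lambda_\ell)$ is a nonnegative supermartingale. Hence it is likely that $U\le2\Lambda_\ell+CL$. Substituting into (11) proves the lemma. ∎

*Proof of Lemma 3.* Translate the square to $[0,\kappa]^2$. For each point of $(4\mathbb Z)^2$ in the square, keep one point of $Q$ within sup-distance one of it. The kept points are at mutual sup-distance at least $2$.

Put $d=\kappa^{1/3}$ and $\eta=1/(10d)$. Draw the random parabola
$$\phi(x)=\xi+\zeta x+\frac{x^2}{4\kappa},$$
where $\xi$ and $\zeta$ are independent and uniform on $[-\kappa,2\kappa]$ and $[0,1/4]$ respectively. Say that a kept point $(x,y)$ with $x\in[0,\kappa]$ is *hit* if $|y-\phi(x)|\le\eta$. This has probability $2\eta/(3\kappa)$.

A vertical strip of width $d$ over $[0,\kappa]$ contains between $cd\kappa$ and $Cd\kappa$ kept points. So the number $V$ of hits in it satisfies $c\le\mathbb EV\le C$.

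If two points with difference $(u,v)$ are both hit, then $|v|\le\frac34|u|+2\eta$. By separation, this forces $|u|\ge2$ and $|v|\le|u|$. Such a pair is hit with probability at most $C\eta^2/(\kappa|u|)$. Each point has $O(j)$ such partners with $j\le|u|<j+1$. Therefore
$$\mathbb E[V(V-1)]\le Cd\kappa\cdot d\eta^2/\kappa\le C,$$
and $\mathbb P(V\ge1)\ge(\mathbb EV)^2/\mathbb EV^2\ge c$.

It follows that some parabola has a hit in at least $c\kappa/d$ of the strips $[2jd,(2j+1)d)\times\mathbb R$. Choose one hit in each. The horizontal gaps are at least $d$. At these abscissae, successive chord slopes of $\phi$ lie in $[0,3/4]$ and increase by at least $d/(2\kappa)=1/(2d^2)$. Passing from $\phi$ to the chosen points changes each slope by at most $2\eta/d=1/(5d^2)$. The chosen points therefore form a convex chain with slopes in $[-1,1]$. ∎
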